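# VERTICES HUNTING FAR BELOW THE SPECTRAL THRESHOLD IN TWIN-FREE MIXED MEMBERSHIP NETWORKS

Claude

*Autonomous unpublished manuscript*

Consider a Degree Corrected Mixed Membership (DCMM) network with $n$ nodes and a bounded number $K$ of communities. The node parameters are i.i.d., the degree heterogeneity is bounded, and the community matrix is bounded away from zero entrywise. Each community has a positive fraction of pure nodes, and the mixed nodes are arbitrary. The average degree lies between a constant and $n^{1-c}$, and the $K-1$ non-leading population eigenvalues have a common order. The average degree and the signal-to-noise ratio $s\asymp\lambda_K^2/\lambda_1$ are treated as known.

An individual mixed node can be located in the membership simplex only if $s\to\infty$. We show that the simplex itself can be found at much weaker signals. Suppose no two communities are *twins*, which holds, for example, if their degree profiles are pairwise distinct. Then the local minimax relative error for the community matrix is of order
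$$\min\Big\{1,\frac{\log(2+s^{-1}\log n)}{\log n}\Big\}^2\ \text{ if } s\le\log n,\qquad \frac{1}{\sqrt{s}\,(\log n)^{3/2}}\ \text{ if } s\ge\log n,$$
and it is attained in polynomial time. Thus consistency is possible exactly when $s\ge n^{-o(1)}$. For $s\le \log n$, the optimal Wasserstein error for the joint law of degree and membership is the square root of this rate.

The twin-free condition cannot be dropped: with twins and small $s$, the network is contiguous to one with fewer communities. If the degree profiles are linearly independent, $K$ can be estimated exactly when $ns\to\infty$.

## 1. Introduction

In a mixed membership network, each node divides its weight among $K$ communities [2]. Jin, Ke and Luo [15] showed that, after a normalization, the nodes are noisy points of a simplex whose vertices are the communities. Their method, Mixed-SCORE, reduces membership estimation to *Vertices Hunting*, the task of finding this simplex. They assumed that the mixed nodes are few or form a few tight clusters, and they left open how to estimate $K$.

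Their guarantee and its successors [6, 13, 18, 19, 22] require a strong signal. Let $\lambda_1$ and $\lambda_K$ be the largest and smallest nonzero population eigenvalues in magnitude, and let $s\asymp\lambda_K^2/\lambda_1$. These works need $s\to\infty$, and two lower bounds suggest that this is unavoidable. Individual memberships cannot be estimated consistently otherwise [14, 19]. Also, when $s\to0$, there are networks whose communities cannot be detected or counted [16, 17].

The first bound, however, concerns nodes rather than vertices. The second is a worst-case bound, and it leaves room for networks in which the degree of a node says something about its membership. Such dependence appears in the citee network of [15], where estimated purity falls as the degree grows. Mixed-SCORE cancels the degrees as a nuisance. We use them as a starting point, and ask how weak the signal can be before the simplex is lost. Table 1 gives the answer for the model of Section 1.1.

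**Table 1.** *Thresholds and local minimax errors; $\mathrm{err}_n$ is defined in (1.8).*

| Target | Condition | Consistency is possible iff | Optimal error |
|---|---|---|---|
| Number of communities | linearly independent degree profiles | $ns\to\infty$ | |
| Community matrix | no twins | $s\ge n^{-o(1)}$ | $\mathrm{err}_n$ |
| Law of degree and membership | no twins, $s\le\log n$ | $s\ge n^{-o(1)}$ | $\sqrt{\mathrm{err}_n}$ |

The paper has three main parts.

- **Geometry.** Degree information can be passed along edges and refined. Because there are pure nodes, this refinement can stall only by merging communities.
- **Method.** We find the facets of the simplex by testing the signs of linear forms with Chebyshev polynomials. No node is ever located, and nothing is clustered.
- **Optimality.** We prove matching lower bounds near every interior point of the parameter space.

### 1.1. The DCMM model and its shape

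Node $i$ has a degree parameter $\theta_i>0$ and a Probability Mass Function $\pi_i\in\mathbb R^K$. It is *pure* in community $k$ if $\pi_i=e_k$. The vectors $x_i=\theta_i\pi_i$ are i.i.d. with law $\mu$ and mean $m$. Given them, the upper triangular entries of the adjacency matrix $A$ are independent Bernoulli variables with means
$$\Omega_{ij}=\frac dn\,x_i'Px_j,\qquad P=\mathbf 1\mathbf 1'+\delta H,\qquad E\theta=1,\quad Hm=0. \tag{1.1}$$
Here $H$ is symmetric. We call $(H,\mu)$ the *shape*. The average degree $d$ and the contrast $\delta$ are known and may depend on $n$. Fixing $c_0\in(0,1/2)$, we assume throughout that
$$c_0\le d\le n^{1-c_0},\qquad 0<\delta\le1,\qquad\text{and we set}\quad s=d\delta^2. \tag{1.2}$$

**Definition 1.1.** The class $\mathcal S$ consists of the shapes, with any $K\ge 1$, such that

- (a) $c_0\le\theta\le1/c_0$ almost surely;
- (b) $\mu(\pi=e_k)\ge c_0$ for every $k$;
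- (c) $-1+c_0\le H(k,l)\le1/c_0$ for all $k,l$, and $H$ has $K-1$ eigenvalues of magnitude at least $c_0$.

A shape is *interior* if the inequalities in (b) and (c) are strict.

With the usual topology on $H$ and the weak topology on $\mu$, the class $\mathcal S$ is compact. We have $\lambda_1\asymp d$ and $|\lambda_2|,\dots,|\lambda_K|\asymp d\delta$, so $s\asymp\lambda_K^2/\lambda_1$ when $K\ge2$.

The matrix $G=\mathbf 1\mathbf 1'+H$ is non-singular. Indeed, $Gv=0$ gives $\mathbf 1'v=m'Gv=0$ and $Hv=0$, hence $v=0$. If $Pv=u$, then $Gv=(m'u)\mathbf 1+\delta^{-1}(u-(m'u)\mathbf 1)$. By compactness,
$$\|P^{-1}\|\le C/\delta. \tag{1.3}$$

**Remark.** The constraints in (1.1) are a normalization. In [15] one has $\Omega_{ij}=(x_i^0)'P^0x_j^0$, where $P^0$ has unit diagonals. With $m^0=Ex^0$, the rescaling $x=\mathrm{diag}(P^0m^0)x^0/((m^0)'P^0m^0)$ gives (1.1). Conversely, $P^0=\mathrm{diag}(P)^{-1/2}P\,\mathrm{diag}(P)^{-1/2}$. An error $\epsilon$ in $H$ therefore gives an error $O(\delta\epsilon)$ in $P^0$, whose entries are $1+O(\delta)$.

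### 1.2. Twin communities and the ideal refinement

For a set $B$ of communities, write $y(B)=\sum_{k\in B}x(k)$ and $m(B)=\sum_{k\in B}m(k)$. For a partition of $\{1,\dots,K\}$, let $y$ be the vector of the $y(B)$ over its blocks.

**Definition 1.2.** A partition is *balanced* if

- (i) $E[x(k)\mid y]=m(k)\,y(B)/m(B)$ for every block $B$ and every $k\in B$;
- (ii) for all blocks $B,B'$, the sum $\sum_{l\in B'}H(k,l)m(l)$ is the same for all $k\in B$.

Two distinct communities are *twins* if they share a block of some balanced partition. A shape without twins is *twin-free*.

The *degree profile* of community $k$ is the law of $\theta$ under the probability measure $x(k)\,d\mu/m(k)$. Since $\theta$ is a function of $y$, condition (i) shows that twins have equal profiles. So **pairwise distinct degree profiles imply that the shape is twin-free**. At the other extreme, if $\theta$ and $\pi$ are independent, all communities are twins.

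Now consider an oracle version of our method. Suppose a node statistic has conditional mean $f(x)$, and put $v=E[xf(x)]$. Centering the statistic and summing it over the neighbors of a new node measures the linear form $v'Hx$ at that node. Powers of such forms give new statistics. This leads to the subspaces $\mathcal W_0=\{0\}$ and
$$\mathcal W_{r+1}=\mathrm{span}\big\{E[x(a\theta+v'Hx)^p]:\ a\in\mathbb R,\ v\in\mathcal W_r,\ p=0,1,2,\dots\big\}. \tag{1.4}$$
The next theorem is proved in Section 5.

**Theorem 1.1 (Ideal refinement).** *A shape in $\mathcal S$ is twin-free if and only if $\mathcal W_K=\mathbb R^K$. The twin-free shapes form an open subset of $\mathcal S$.*

For example, let $K=10$ and let $\theta$ take only two values. The degrees span at most two directions. If the ten profiles are distinct, the refinement still reaches all ten.

### 1.3. A polynomial Vertices Hunting algorithm

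We call the algorithm *Poly-VH*. It uses an integer $J$ and constants $C_1\ge2$ and $c_1,c_2>0$, which depend only on the class of shapes considered. Put $C_2=5C_1/c_0$ and $R=\lfloor1/c_0\rfloor\ge K$.

Take disjoint groups of nodes $V_0,\dots,V_R,V_c,V_t$, each of size $n'=\lfloor n/(R+3)\rfloor$, and set $\kappa=n/(dn')$. For weights $g$ on a group $V$ and a node $i\notin V$, define
$$\Phi_i(g)=\prod_{j\in V}(1+g_jA_{ij}),\qquad \ell_g(x)=\frac dn\sum_{j\in V}g_j\,x_j'Px. \tag{1.5}$$
The statistic $\Phi_i(g)$ is nearly unbiased for $\exp(\ell_g(x_i))$.

A *feature* is a data-dependent function $F$ on a group $V_r$. Let $D_j$ be the number of neighbors of $j$ in $V_c$. The centered feature is
$$F^\circ=F-c(F),\qquad c(F)=\sum_jF(j)D_j\Big/\sum_jD_j.$$

**Feature step.** Let $\mathcal B_0=\emptyset$. Given $\mathcal B_r$, let $\mathcal B_{r+1}$ consist of all tuples $b=(p,a_0,(a_{b'})_{b'\in\mathcal B_r})$ with entries in $\{0,\dots,J\}$. For $i\in V_{r+1}$, define
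$$F_b(i)=\frac{\partial^p}{\partial z^p}\Phi_i(zg)\Big|_{z=0},\qquad g=\kappa\Big(a_0+\delta^{-1}\sum_{b'\in\mathcal B_r}a_{b'}F_{b'}^\circ\Big)\ \text{ on }V_r. \tag{1.6}$$
Write $F(j)=(F_b(j))_{b\in\mathcal B_R}$ for $j\in V_R$.

**Projection step.** Form
$$\hat\Gamma=\frac{\kappa}{n'}\sum_{j\ne j'\in V_R}A_{jj'}F(j)F(j')',$$
and form $\hat\Gamma^\circ$ in the same way from $F^\circ$. Let $\hat K$ be the number of eigenvalues of $\hat\Gamma$ of magnitude at least $\delta(ns)^{-1/4}$. Put these eigenvalues in a diagonal matrix $\hat\Lambda$, and their orthonormal eigenvectors in $\hat E$. Set $h_j=\kappa\hat\Lambda^{-1}\hat E'F(j)$.

There is an unknown matrix $T$ with $\sum_jh_j\Omega_{ij}=Tx_i$ for all $i\in V_t$. The points $Tx_i/\theta_i$ lie in the simplex whose vertices are the columns of $T$. This is our counterpart of the Ideal Simplex of [15].

**Vertices Hunting step.** Let $\omega=2c_0^{-3}d/n$, an upper bound on all $\Omega_{ij}$. Compute
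$$\hat\sigma^2=\omega\sum_{j\in V_R}(\|h_j\|+2C_1\kappa)^2,\qquad w=\sqrt{\log n}\,\max\{\hat\sigma,s^{-1/2}\},$$
$$L=\Big\lfloor\frac{c_1\log n}{\log(2+w)}\Big\rfloor,\qquad \rho=\frac{C_2\min\{w,1\}}{c_0^2L^2}.$$
If $\rho>c_2$ (including the case $L=0$), stop and return arbitrary estimates of $H$ and $\mu$. Otherwise let $\mathrm{Ch}_L$ be the Chebyshev polynomial of degree $L$, and expand
$$\psi(t)=\mathrm{Ch}_L\Big(1-\frac{2\max\{w,1\}}{C_2}\big(1-e^{-t/w}\big)\Big)^2=\sum_{p=0}^{2L}\beta_pe^{-pt/w}. \tag{1.7}$$

Let $\gamma$ range over a $\rho$-net of the unit ball of $\mathbb R^{\hat K}$, and let $\tau$ range over the multiples of $\rho$ in $[0,2C_1]$. With the weights $g_j=\gamma'h_j+\tau\kappa$, compute $\Psi_i=\sum_p\beta_p\Phi_i(-pg/w)$ for $i\in V_t$. Average the $\Psi_i$ over each of $\lceil\log^2n\rceil$ disjoint batches of equal, maximal size, and take the median. *Accept* $\gamma$ if this median is at most $2$ for every $\tau$.

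Say that a matrix $\tilde T$ *fits* if $\|\tilde T\|,\|\tilde T^{-1}\|\le C_1$ and, for every $\gamma$ in the net,
$$\min_k(\tilde T'\gamma)_k\ge\rho\ \Longrightarrow\ \gamma\text{ is accepted}\ \Longrightarrow\ \min_k(\tilde T'\gamma)_k\ge-2\rho.$$
Search a $\rho$-net of the matrices of norm at most $C_1$ for one that fits.

**Reconstruction step.** Rescale the columns of $\tilde T$ to obtain $\hat T$ with $c(F)'\hat E\hat T=\mathbf 1'$. Output
$$\hat H=\delta^{-1}\hat T'\hat E'\hat\Gamma^\circ\hat E\hat T.$$
For each multi-index $\alpha$ with $|\alpha|\le L$, estimate $E(Tx)^\alpha$ by the average over $i\in V_t$ of $\partial_\zeta^\alpha\Phi_i(\zeta'h)|_{\zeta=0}$. By linear programming, find a law $\hat\nu$ on a grid of mesh $1/n$ in $[-C_2,C_2]^{\hat K}$ that minimizes the largest discrepancy from these moments. Output $\hat\mu$, the image of $\hat\nu$ under $\hat T^{-1}$.

If any operation is undefined, the output is arbitrary. Since $\hat K$ is bounded and $\rho\ge cn^{-1/2}$, all nets have polynomial size. For a fixed class, Poly-VH therefore takes polynomially many arithmetic operations.

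### 1.4. Main results

Define
$$w_n=\sqrt{\frac{\log n}{s}},\qquad L_n=1+\frac{\log n}{\log(2+w_n)},\qquad \mathrm{err}_n=\frac{\min\{w_n,1\}}{L_n^2}. \tag{1.8}$$
Let $\mathcal L(\hat H,H)$ be the spectral norm error, and let $\mathcal L(\hat\mu,\mu)$ be the Wasserstein distance $W_1$. Each is minimized over relabelings of the communities, capped at $1$, and set to $1$ if $\hat K\ne K$. All results are for the model (1.1)–(1.2).

**Theorem 1.2 (Upper bounds).** *Let $\mathcal C\subset\mathcal S$ be a compact set of twin-free shapes. The constants of Poly-VH can be chosen so that, uniformly over $\mathcal C$,*

- *$\mathcal L(\hat H,H)=O_P(\mathrm{err}_n)$;*
- *if $s\le\log n$, then $\mathcal L(\hat\mu,\mu)=O_P(1/L_n)$;*
- *$\Pr(\hat K=K)\to1$ if $s\ge n^{-a}$, where $a=a(\mathcal C)>0$.*

*If $s\ge\log n$, the first and third claims hold uniformly over all of $\mathcal S$, once the Feature step is replaced by the spectral step of Lemma 2.3.*

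**Theorem 1.3 (Lower bounds).** *Let $\mathcal U$ be any neighborhood in $\mathcal S$ of an interior shape with $K\ge2$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat H}\ \sup_{\mathcal U}\ \Pr\big(\mathcal L(\hat H,H)\ge c\cdot\mathrm{err}_n\big)\ge1/2.$$
*If $s\le\log n$, the same holds for $\mathcal L(\hat\mu,\mu)$, with $1/L_n$ in place of $\mathrm{err}_n$.*

By Theorem 1.1, every twin-free shape has a compact twin-free neighborhood. At interior twin-free shapes with $K\ge 2$, the two theorems therefore give the local minimax rates up to constants.

**Remark.** At constant $s$, however small, $\mathrm{err}_n\asymp(\log\log n/\log n)^2$. At $s=n^{-\alpha}$ with fixed $\alpha\in(0,1)$, the error is of order $\alpha^2$. In the latter case $|\lambda_2|,\dots,|\lambda_K|$ are smaller than the noise level $\sqrt d$ by a power of $n$.

The next theorem shows that twins change the picture.

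**Theorem 1.4 (Twins).** *Suppose a shape in $\mathcal S$ has a balanced partition with fewer than $K$ blocks. Merging each block gives a DCMM with fewer communities and the same $(d,\delta)$. There is $s_0>0$ such that, if $s\le s_0$, the law of $A$ is contiguous to its law in the merged model. If $s\to0$, the total variation distance between the two laws tends to $0$.*

For such a shape and $s\le s_0$, no estimator of $K$ or $H$ is consistent in both models. Our last theorem locates the threshold for counting communities under a stronger condition on the profiles.

**Theorem 1.5 (Counting communities).** *Let $\mathcal C\subset\mathcal S$ be a compact set of shapes with linearly independent degree profiles. If $ns\to\infty$, the first two steps of Poly-VH with $R=1$ give $\Pr(\hat K=K)\to1$ uniformly over $\mathcal C$. If $ns=O(1)$, then for every shape in $\mathcal S$ the law of $A$ is contiguous to that of a one-community model.*

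### 1.5. Summary

Poly-VH builds features from degrees, refines them, and tests signs of linear forms to locate the simplex. For twin-free shapes it attains the optimal rate at every signal strength allowed by (1.2).

Even for strong signals, the result sharpens the earlier bound. With $\delta=1$ and comparable degrees, the vertex error in [15] is $O(s^{-1/2}\log n)$, under conditions on the mixed nodes. Our error is $s^{-1/2}(\log n)^{-3/2}$, without those conditions. Jiang and Fan [13] study optimal estimation of the community matrix for strong signals, over a different class. Faster rates are possible if a gap separates the pure nodes from the mixed ones, as assumed in [6]. Theorem 1.3 uses mixed nodes close to a vertex.

At bounded degree, the closest works are [1] and [7]. Abbe, Li and Sly [1] learn the part of a graphon with constant expected degree that lies above the Kesten–Stigum threshold. Bickel, Chen and Levina [7] identify network models from tree counts under a linear spectral condition, and estimate block models with finitely many parameters. To our knowledge, no earlier result estimates a simplex with an unrestricted law of mixed memberships when $s\to0$.

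### 1.6. Content and notations

Section 2 proves the upper bounds and Section 3 proves the lower bounds. Section 4 is a discussion. Section 5 proves Theorem 1.1 and the lemmas.

We write $\|\cdot\|$ for the Euclidean or spectral norm. Inequalities between vectors or matrices are entrywise. The constants $c,C>0$ may change from line to line and depend only on the class. The symbols $O_P$ and $o_P$ are uniform over the class. For a feature $F$ on $V_r$, we write $\bar m(F)=(n')^{-1}\sum_{j\in V_r}F(j)x_j$.

## 2. Proof of the upper bounds

### 2.1. Analysis of the features

For complex weights $g$, put $\sigma(g)^2=\omega\|g\|^2$.

**Lemma 2.1.** *Condition on the node parameters and fix $g$. Write $\ell=\ell_g(x_i)$ and $\sigma=\sigma(g)$. Then $E|\Phi_i(g)|^2\le\exp(2\,\mathrm{Re}\,\ell+\sigma^2)$. If $\omega\sigma^2\le1/4$, then also $|E\Phi_i(g)-e^\ell|\le2\omega\sigma^2|e^\ell|$.*

Below, $B_n\ge1$ bounds the mean square of the features, and
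$$\epsilon_n=n^{-1/2}+B_n(ns)^{-1/2}.$$

**Lemma 2.2.** *Let $F$ be a feature on $V_r$ that, given the node parameters, is independent of the edges between $V_r$ and $V_c$. Suppose $\bar m(F)=O_P(1)$, $(n')^{-1}\sum_jF(j)^2=O_P(B_n)$ and $\epsilon_n\to0$. Then*
$$c(F)=\mathbf 1'\bar m(F)+O_P(\epsilon_n),\qquad \delta^{-1}P\bar m(F^\circ)=H\bar m(F)+O_P(\epsilon_n).$$

Let $\bar M=(n')^{-1}\sum_{j\in V_R}x_jF(j)'$. We say that the final features are *good* if $(n')^{-1}\sum_j\|F(j)\|^2=O_P(B_n)$ and, with probability $1-o(1)$, $\bar M$ has $K$ singular values in $[c,C]$.

**Lemma 2.3.** *The features are good in each of the following cases.*

- *(i) $\mathcal C$ is compact and twin-free, $J$ is large enough, and $s\ge n^{-a}$. Here $B_n=(1+1/s)^q$, where $q$ and $a>0$ depend only on $\mathcal C$, and $(1+1/s)B_n\le Cn^{c_0/4}$.*
- *(ii) $\mathcal C$ is as in Theorem 1.5, $R=1$, and $J$ is large enough. Here $B_n=1$.*
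- *(iii) $\mathcal C=\mathcal S$ and $s\ge\log n$. The features are $\sqrt{n'}$ times the left singular vectors of the block $A[V_R,V_0]$ with singular values above $d^{1/2}s^{1/4}$. Here $B_n=1$.*

Put $M=\bar M\hat E$. By the definition of $h_j$, we have $T=\hat\Lambda^{-1}M'P$.

**Lemma 2.4.** *In each case of Lemma 2.3, suppose $B_n=o((ns)^{1/4})$. With probability $1-o(1)$, we have $\hat K=K$, $\|\hat\Lambda^{-1}\|\le C/\delta$, and the singular values of $M$ lie in $[c,C]$. Moreover,*
$$T=M^{-1}+O_P(\epsilon_n),\quad \hat E'c(F)=M'\mathbf 1+O_P(\epsilon_n),\quad \delta^{-1}\hat E'\hat\Gamma^\circ\hat E=M'HM+O_P(\epsilon_n).$$

### 2.2. Analysis of the Vertices Hunting step

Let $\bar m$ be the mean of the $x_j$ over $V_R$. Since $Pm=\mathbf 1$, Lemma 2.4 lets us choose $C_1$ so that the following event has probability $1-o(1)$:
$$\hat K=K,\qquad \|T\|,\|T^{-1}\|\le C_1/2,\qquad \tfrac12\mathbf 1\le P\bar m\le2\cdot\mathbf 1. \tag{2.1}$$
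In the next three lemmas we condition on everything outside $V_t$. We assume (2.1) and $\rho\le c_2$, and take $c_1,c_2$ small enough. The nodes of $V_t$, together with their edges to $V_R$, are then i.i.d.

**Lemma 2.5.** *With probability $1-o(1)$, every $\gamma$ in the net with $T'\gamma\ge0$ is accepted, and every accepted $\gamma$ satisfies $T'\gamma\ge-\rho\mathbf 1$.*

**Lemma 2.6.** *On the event of Lemma 2.5, the search finds a matrix that fits. Every matrix that fits satisfies $T^{-1}\tilde T=ZD+O(\rho)$, where $Z$ is a permutation matrix and $D$ is diagonal with diagonal entries in $[c,C]$.*

**Lemma 2.7.** *If $w\ge1$, then with probability $1-o(1)$ the $W_1$ distance between $\hat\nu$ and the law of $Tx$ is at most $C/L$.*

### 2.3. Proof of Theorem 1.2 and the first claim of Theorem 1.5

The first claim of Theorem 1.5 follows from Lemma 2.3(ii) and Lemma 2.4.

Consider Theorem 1.2. If $s<n^{-a}$, then $\mathrm{err}_n$ and $1/L_n$ are bounded below, and there is nothing to prove. Otherwise case (i) or (iii) of Lemma 2.3 applies, and
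$$B_n(ns)^{-1/4}\le n^{-1/4}(1+1/s)B_n\to0.$$
Lemma 2.4 then gives the claim about $\hat K$.

Next, $\epsilon_n=o(\mathrm{err}_n)$. For $s\ge1$, we have $\epsilon_n\le Cn^{-1/2}$, while $s\le n^{1-c_0}$ gives $\mathrm{err}_n\ge cn^{-(1-c_0)/2}/\log^2n$. For $s<1$, we have $\epsilon_n\le Cn^{-1/4}$ and $\mathrm{err}_n\ge c/\log^2n$.

We now bound $\rho$. Since $\omega\kappa^2n'\asymp1/d$ and $\|\hat\Lambda^{-1}\|\le C/\delta$, we have $\hat\sigma^2=O_P(B_n/s)$. Hence $w=O_P(w_n)$ if $s\ge1$, and $w=O_P(w_n^{q+1})$ if $s<1$. In both cases,
$$\log(2+w)=O_P(\log(2+w_n)),\qquad \min\{w,1\}=O_P(\min\{w_n,1\}).$$
It follows that
$$1/(L+1)=O_P(1/L_n),\qquad \min\{\rho,1\}=O_P(\mathrm{err}_n). \tag{2.2}$$
If $\rho>c_2$, both losses are at most $1\le\min\{\rho,1\}/c_2$, which suffices by (2.2).

Suppose $\rho\le c_2$. Lemmas 2.4–2.6 give $\tilde T=M^{-1}ZD+O(\rho)+O_P(\epsilon_n)$. The normalizing factors are therefore
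$$c(F)'\hat E\tilde T=\mathbf 1'D+O(\rho)+O_P(\epsilon_n),$$
and they are bounded away from zero. Consequently
$$\hat T=M^{-1}Z+O(\rho)+O_P(\epsilon_n),\qquad \hat H=Z'HZ+O(\rho)+O_P(\epsilon_n).$$
With (2.2), this proves the claim about $\hat H$.

If $s\le\log n$, then $w\ge1$ and $\rho\le C/L^2$. Also $\hat T^{-1}$ is bounded and $\hat T^{-1}T=Z^{-1}+O(\rho)+O_P(\epsilon_n)$. Lemma 2.7 and (2.2) now prove the claim about $\hat\mu$. ∎

## 3. Proof of the lower bounds

### 3.1. Proof of Theorem 1.3

Let $(H,\mu)$ be the given interior shape, and fix a small $\eta>0$. Set
$$\chi=\eta\min\{w_n,1\},\qquad N=2+\Big\lceil\frac{25\log n}{\log(2+w_n)}\Big\rceil\asymp L_n.$$

**Lemma 3.1.** *For $N\ge2$ and $0<\eta<1/4$, there are two pairs $(\nu_0,\nu_1)$ of laws on $[-1,1]$, each with equal moments up to order $N-1$, such that the following hold.*

- *(i) In the first pair, $\nu_0$ is supported on $\{-\eta/N^2\}\cup[0,1]$ and $\nu_1$ on $[0,1]$. Their atoms at $-\eta/N^2$ and $0$, respectively, have mass at least $1-4\eta$.*
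- *(ii) In the second pair, both laws are supported on $[0,1]$ and have mass at least $1-\eta$ at $0$. Some $1$-Lipschitz $f$ satisfies $\int f\,d(\nu_1-\nu_0)\ge c\eta/N$.*

Given either pair and $b\in\{0,1\}$, define $\mu_b$ as follows. Draw $x$ from $\mu$. If $x$ is pure in community $1$, replace it by
$$\theta\,\big(e_1+\chi t(e_2-e_1)\big),$$
where $t\sim\nu_b$ is independent. The two laws have a common mean $m_*=m+O(\eta)$. Put
$$H_*=(I-\mathbf 1m_*')H(I-m_*\mathbf 1').$$
Then $H_*m_*=0$ and $H_*=H+O(\eta)$. Let $\mathbb P_b$ be the law of the network with node law $\mu_b$ and matrix $P_*=\mathbf 1\mathbf 1'+\delta H_*$.

**Lemma 3.2.** *For small enough $\eta$, $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.*

Take pair (i). Then $\mathbb P_1$ has shape $(H_*,\mu_1)$. Under $\mu_0$, the first vertex has moved outward by $\xi=\chi\eta/N^2\asymp\mathrm{err}_n$.

Let $U$ be the identity matrix with its first column replaced by $(1+\xi)e_1-\xi e_2$. Then $\mathbf 1'U=\mathbf 1'$, and $U^{-1}x\ge0$ almost surely under $\mu_0$. So $\mathbb P_0$ is the DCMM with matrix $U'H_*U$ and node parameters $U^{-1}x$.

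Both shapes are within $O(\eta)$ of $(H,\mu)$, uniformly in $n$. Each pure fraction is at least $1-4\eta$ times its original value. Hence both shapes lie in $\mathcal U$ when $\eta$ is small.

The function $H\mapsto\det(\mathbf 1\mathbf 1'+H)$ is locally Lipschitz, invariant under relabeling, and bounded away from zero on $\mathcal S$. Moreover,
$$\det(\mathbf 1\mathbf 1'+U'H_*U)=(1+\xi)^2\det(\mathbf 1\mathbf 1'+H_*).$$
Thus $\mathcal L(U'H_*U,H_*)\ge c\xi$. Lemma 3.2 and the triangle inequality give the first claim.

For the second claim, let $s\le\log n$, so that $\chi=\eta$, and take pair (ii). Both shapes $(H_*,\mu_b)$ lie in $\mathcal U$. The function
$$x\mapsto f\big((1-\max_k\pi(k))/\eta\big)$$
is invariant under relabeling and Lipschitz on $\{x\ge0:\theta\ge c_0\}$. Its integrals under $\mu_0$ and $\mu_1$ differ by at least $c_0c\eta/N$. So $\mathcal L(\mu_0,\mu_1)\ge c/L_n$, and Lemma 3.2 applies again. ∎

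### 3.2. Proof of Theorem 1.4

Let $m_B$ be $m$ with its entries outside $B$ set to zero. Put
$$Q=\sum_Bm_B\mathbf 1_B'/m(B),\qquad z=x-Qx.$$
Condition (i) of Definition 1.2 gives $E[z\mid y]=0$. The entries of $z$ sum to zero on each block, so condition (ii) gives $z'HQ=0$. Hence
$$x_i'Hx_j=y_i'\bar Hy_j+z_i'Hz_j,\qquad \bar H(B,B')=\frac{m_B'Hm_{B'}}{m(B)m(B')}.$$

The merged model has matrix $\bar H$ and node parameters $y$. It has pure nodes, $\bar H\,Ey=0$, and the entries of $\bar H$ are averages of entries of $H$. Also $\mathbf 1\mathbf 1'+\bar H$ is non-singular, since the range and kernel of $Q$ are orthogonal for the non-singular form $G$. Let $p_{ij}\asymp d/n$ be its edge probabilities.

Reveal the $y_i$ in both models. Given $y_i$, let $\tilde z_i$ be an independent copy of $z_i$. The second moment of the likelihood ratio is
$$E\prod_{i<j}\Big(1+\frac sn\,k_{ij}\Big)\le E\exp\Big(\frac sn\sum_{i<j}k_{ij}\Big),\qquad k_{ij}=\frac{d\,(z_i'Hz_j)(\tilde z_i'H\tilde z_j)}{n\,p_{ij}(1-p_{ij})}.$$
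The kernel $k_{ij}$ is a symmetric function of the i.i.d. triples $(y_i,z_i,\tilde z_i)$, bounded uniformly in $n$. It has mean zero given either argument.

For such a kernel, Arcones and Giné [4, Proposition 2.3] show that
$$\Pr\Big(\Big|n^{-1}\sum_{i<j}k_{ij}\Big|>t\Big)\le C\exp(-ct/\|k\|_\infty),$$
with universal constants. So the second moment is bounded for $s\le s_0$, and it tends to $1$ as $s\to0$. Both claims follow from the Cauchy–Schwarz inequality. ∎

### 3.3. Proof of the second claim of Theorem 1.5

Reveal all $x_i$, and compare with the edge probabilities $p_{ij}=d\theta_i\theta_j/n$. The second moment of the likelihood ratio is
$$E\prod_{i<j}\Big(1+\frac{(\Omega_{ij}-p_{ij})^2}{p_{ij}(1-p_{ij})}\Big)\le\exp(Cns).$$
This is bounded, which gives contiguity. ∎

## 4. Discussion

Counting communities, finding their simplex, and locating nodes in it have three different thresholds. Between the last two, the population of memberships can be learned although its individual members cannot. In particular, Theorem 1.2 gives consistent estimates of Lipschitz summaries of the relation between purity and degree, which [15] examined through estimates for individual nodes.

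Several of our tools come from earlier work.

- The statistic (1.5) is the generating function of weighted star counts, which are used in [1]. Splitting the nodes into groups to count stars appears in [3].
- The recursion (1.4) is related to the tree moments of [7] and to color refinement for graphons [12].
- The structure of idempotent stochastic matrices is classical [10].
- Polynomial approximation paired with moment matching comes from [9, 21, 24]. The reweighting in Lemma 3.1(i) is close to a device of Wu and Yang [24].
- Estimating endpoints and convex supports from independent noisy observations is studied in [8, 11].
- Section 3.2 follows the second moment approach of [5, 16, 23].

The new points are the link between pure nodes and the refinement, and the resulting rates for the simplex of a network.

Several questions remain open. We assume i.i.d. node parameters and bounded degree heterogeneity, which [15] does not. We do not treat growing $K$, contrasts of several different orders, or adaptation to an unknown $\delta$. For shapes with twins, we leave the range $s_0<s<\log n$ open. Finally, the constants in Poly-VH are very large. It shows what is possible in polynomial time, and we make no claim about its performance on small networks.

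## 5. Appendix

### 5.1. Proof of Theorem 1.1

The spaces $\mathcal W_r$ increase, and once two consecutive ones agree they stay constant. Hence $W=\mathcal W_K=\mathcal W_{K+1}$. Taking $p=0$ shows that $m\in W$. Since $Gm=\mathbf 1$,
$$GW=\mathrm{span}\{\mathbf 1,\ Hv:v\in W\}.$$
Let $\mathcal F$ be the $\sigma$-field generated by the forms $u'x$ with $u\in GW$. Powers of these forms span the polynomials in them. These polynomials are dense in $L^2(\mathcal F)$, because $x$ is bounded. So (1.4) gives $E[x\mid\mathcal F]\in W$ almost surely.

Each $u'x$ with $u\in GW$ is $\mathcal F$-measurable, so $x-E[x\mid\mathcal F]\in(GW)^\perp$. Thus $x\in W+(GW)^\perp$ almost surely. Because there are pure nodes, this sum is $\mathbb R^K$. The two dimensions add to $K$, so the sum is direct. Therefore
$$E[x\mid\mathcal F]=Qx,$$
where $Q$ is the projection onto $W$ along $(GW)^\perp$.

Since $x\ge0$, we have $Qx\ge0$ almost surely. Applying this to the pure nodes gives $Q\ge0$. Also $\mathbf 1'Q=\mathbf 1'$, because $\mathbf 1\in GW$, and $Qm=m>0$.

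So $Q'$ is the transition matrix of a Markov chain with a positive stationary law. All its states are recurrent, and $Q$ is block diagonal with irreducible blocks. Since $Q^2=Q$, each column of a block $B$ is stationary for that block, and so equals $m_B/m(B)$. It follows that
$$W=\mathrm{span}\{m_B\},\qquad GW=\mathrm{span}\{\mathbf 1_B\},\qquad \mathcal F=\sigma(y).$$
The identity $E[x\mid y]=Qx$ is condition (i) of Definition 1.2. The inclusion $Hm_B\in GW$ is condition (ii). So the partition is balanced. If the shape is twin-free, its blocks are singletons and $W=\mathbb R^K$.

Conversely, take any balanced partition. If $v\in\mathrm{span}\{m_B\}$, then $a\theta+v'Hx$ is a function of $y$ by (ii). By (i), the vectors in (1.4) then lie in $\mathrm{span}\{m_B\}$. By induction, every $\mathcal W_r$ lies in this span, which is a proper subspace if there are twins.

For openness, define the population versions of the features in (1.6):
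$$v_b=E\Big[x\Big(a_0\theta+\sum_{b'\in\mathcal B_r}a_{b'}v_{b'}'Hx\Big)^p\Big],\qquad b\in\mathcal B_{r+1}. \tag{5.1}$$
A polynomial of degree at most $J$ that vanishes on a grid $\{0,\dots,J\}^k$ is zero. So the powers in (5.1) span all polynomials of degree at most $J$ in $\theta$ and the $v_{b'}'Hx$. By induction on $r$, the vectors $v_b$, $b\in\mathcal B_r$, span $\mathcal W_r$ for all large $J$.

Let $M_J$ have columns $v_b$, $b\in\mathcal B_R$. It is continuous in the shape, and its set of columns grows with $J$. The twin-free shapes are therefore the increasing union of the open sets $\{\mathrm{rank}\,M_J=K\}$. ∎

### 5.2. Proof of Lemma 2.1

By independence,
$$E|\Phi_i(g)|^2=\prod_j\big(1+(2\,\mathrm{Re}\,g_j+|g_j|^2)\Omega_{ij}\big)\le\exp(2\,\mathrm{Re}\,\ell+\sigma^2).$$
Also $E\Phi_i(g)=\prod_j(1+g_j\Omega_{ij})$ and $\sum_j|g_j\Omega_{ij}|^2\le\omega\sigma^2\le1/4$. Now use $|\log(1+u)-u|\le|u|^2$ for $|u|\le1/2$, and $|e^u-1|\le2|u|$ for $|u|\le1/4$. ∎

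### 5.3. Proof of Lemma 2.2

Let $\bar m_c$ be the mean of the $x_i$ over $V_c$. Given $F$ and the node parameters, the sum $(\kappa/n')\sum_jF(j)D_j$ has mean $\bar m(F)'P\bar m_c$ and variance $O_P(B_n/(nd))$.

Since $Hm=0$, we have $P\bar m_c=(\mathbf 1'\bar m_c)\mathbf 1+\delta\,O_P(n^{-1/2})$. Also $(nd)^{-1/2}=\delta(ns)^{-1/2}$. So the sum equals
$$(\mathbf 1'\bar m_c)\,\mathbf 1'\bar m(F)+\delta\,O_P(\epsilon_n).$$
The same holds for the constant feature $1$. Taking the ratio gives
$$c(F)=\frac{\mathbf 1'\bar m(F)}{\mathbf 1'\bar m(1)}+\delta\,O_P(\epsilon_n).$$
As $\bar m(1)=m+O_P(n^{-1/2})$, this proves the first claim. It also gives $\mathbf 1'\bar m(F^\circ)=\delta\,O_P(\epsilon_n)$. The second claim follows from $H\bar m(1)=O_P(n^{-1/2})$ and
$$\delta^{-1}P\bar m(F^\circ)=\delta^{-1}\big(\mathbf 1'\bar m(F^\circ)\big)\mathbf 1+H\bar m(F)-c(F)H\bar m(1).\qquad∎$$

### 5.4. Proof of Lemma 2.3

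Consider (i). By Section 5.1 and compactness, there is $J$ such that the $K$-th singular value of $M_J$ is bounded below on $\mathcal C$. Put
$$q_1=0,\qquad q_{r+1}=J(q_r+1),\qquad q=q_R,\qquad a=\frac{c_0}{4(q+1)}.$$
Then $s\ge n^{-a}$ gives $(1+1/s)B_n\le Cn^{c_0/4}$ and $\epsilon_n\to0$. It suffices to show, for $1\le r\le R$ and $b\in\mathcal B_r$, that
$$\bar m(F_b)=v_b+o_P(1),\qquad (n')^{-1}\sum_jF_b(j)^2=O_P\big((1+1/s)^{q_r}\big). \tag{5.2}$$

We use induction. Let $r\ge0$ and $b\in\mathcal B_{r+1}$, and let $g$ be the weights in (1.6). By Lemma 2.2 and (5.2) at level $r$, uniformly for bounded $x$,
$$\ell_g(x)=a_0\theta+\sum_{b'}a_{b'}v_{b'}'Hx+o_P(1).$$
Write $\sigma=\sigma(g)$. If $r=0$, then $\sigma^2\le C/d\le C$. If $r\ge1$, then $\sigma^2=O_P((1+1/s)^{q_r+1})$.

Condition on the parameters of $V_0,\dots,V_r,V_c$ and the edges among these groups. The pairs $(x_i,F_b(i))$, $i\in V_{r+1}$, are then i.i.d. Apply Cauchy's formula on the circle $|z|=1/(1+\sigma)$, together with Lemma 2.1. On the event that $\ell_g$ is bounded by a constant, this gives
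$$E[F_b(i)^2\mid x_i]\le C(1+\sigma)^{2p},\qquad \big|E[F_b(i)\mid x_i]-\ell_g(x_i)^p\big|\le C\omega(1+\sigma)^p.$$
Here $(1+\sigma)^{2p}=O_P((1+1/s)^{q_{r+1}})=O_P(n^{c_0/4})$ and $\omega\le Cn^{-c_0}$. The inequalities of Chebyshev and Markov now give (5.2) at level $r+1$.

Consider (ii). A vector $u$ is orthogonal to $\mathcal W_1$ exactly when $E[u'x\mid\theta]=0$. So linear independence of the profiles means that $\mathcal W_1=\mathbb R^K$. Compactness again gives a uniform $J$. Only the step $r=0$ above is needed, and it places no condition on $s$.

Consider (iii). Here $d\ge s\ge\log n$. For independent edges with probabilities $O(d/n)$ and $d\ge\log n$, one has $\|A-EA\|\le C\sqrt d$ with probability $1-o(1)$ [20, Theorem 5.2]. We apply this given the node parameters.

Let $X_r$ have rows $x_j'$, $j\in V_r$. Because there are pure nodes, the singular values of $X_r$ are of order $\sqrt n$ with probability $1-o(1)$. By (1.3), the matrix $\Omega[V_R,V_0]=(d/n)X_RPX_0'$ then has rank $K$, and its $K$-th singular value is at least $c\sqrt{ds}$. So exactly $K$ singular vectors are selected. By Wedin's theorem, their span is within $o(1)$ of the column space of $X_R$. This gives the bounds on $\bar M$, and $(n')^{-1}\sum_j\|F(j)\|^2=K$. ∎

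### 5.5. Proof of Lemma 2.4

The features and their centerings do not use the edges inside $V_R$. Condition on them and on the node parameters. The mean of $\hat\Gamma$ is $\Gamma=\bar M'P\bar M$, up to omitted diagonal terms of size $O_P(B_n/n)$. Each entry has variance $O_P(B_n^2/(nd))$. Hence
$$\|\hat\Gamma-\Gamma\|=\delta\,O_P\big(B_n(ns)^{-1/2}\big). \tag{5.3}$$
By (1.3), $\Gamma$ has rank $K$ and its nonzero eigenvalues have magnitude at least $c\delta$. Weyl's inequality gives $\hat K=K$ and $\|\hat\Lambda^{-1}\|\le C/\delta$.

Next,
$$\hat E=\hat\Gamma\hat E\hat\Lambda^{-1}=\Gamma\hat E\hat\Lambda^{-1}+o_P(1).$$
So the orthonormal columns of $\hat E$ are within $o_P(1)$ of the row space of $\bar M$. This bounds the singular values of $M$. By (5.3), $\hat\Lambda=M'PM+\delta\,O_P(\epsilon_n)$, so $TM=I+O_P(\epsilon_n)$.

The claim about $c(F)$ follows from Lemma 2.2. Last, (5.3) also holds for $\hat\Gamma^\circ$, with $\bar M$ replaced by $\bar M^\circ=\bar M-\bar m\,c(F)'$. Lemma 2.2 and $H\bar m=O_P(n^{-1/2})$ give
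$$\delta^{-1}(\bar M^\circ)'P\bar M^\circ=\bar M'H\bar M+O_P(\epsilon_n).$$
Multiplying by $\hat E'$ and $\hat E$ completes the proof. ∎

### 5.6. Proof of Lemma 2.5

For the pair $(\gamma,\tau)$, we have $\ell_g(x)=u'x$ with $u=T'\gamma+\tau P\bar m$. By (2.1), $|u'x|\le C_2$ almost surely.

First consider the population value $E\psi(u'x)$. For $0\le t\le C_2$, the argument of $\mathrm{Ch}_L$ in (1.7) lies in $[-1,1]$, so $\psi(t)\le1$. For $t\le-c_0\rho$, the argument is at least
$$1+\frac{2c_0\rho}{C_2\min\{w,1\}}=1+\frac{2}{c_0L^2}.$$
Since $\mathrm{Ch}_L(1+v)\ge1+L^2v$ for $v\ge0$, this gives $\psi(t)\ge4/c_0^2$. Now $\psi\ge0$ everywhere, and the pure nodes of each community have mass at least $c_0$ and satisfy $\theta\ge c_0$. Therefore
$$u\ge0\ \Rightarrow\ E\psi(u'x)\le1,\qquad \min_ku(k)\le-\rho\ \Rightarrow\ E\psi(u'x)\ge4. \tag{5.4}$$

Next consider the estimation error, for pairs with $\min_ku(k)\ge-3\rho$. The absolute values of the coefficients of $\mathrm{Ch}_L$ sum to at most $3^L$. Hence
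$$\sum_p|\beta_p|\le[12(2+w)]^{2L}\le(2+w)^{10L}\le n^{10c_1}.$$
For $p\le2L$, we have $e^{-pu'x/w}\le\exp(6L\rho/(c_0w))\le C$. Also
$$\sigma(pg/w)^2\le4L^2\hat\sigma^2/w^2\le4L^2/\log n\le4L.$$
With $c_1\le c_0/100$, Lemma 2.1 gives
$$|E\Psi_i-E\psi(u'x)|\le CL\omega n^{10c_1}=o(1),\qquad E\Psi_i^2\le Cn^{20c_1}e^{4L}\le Cn^{1/2}.$$
So each batch average is within $1/2$ of $E\psi(u'x)$ with probability at least $3/4$. By Hoeffding's inequality, the median has this property with probability at least $1-\exp(-\log^2n/8)$. There are polynomially many pairs, so with probability $1-o(1)$ it holds for all pairs with $\min_ku(k)\ge-3\rho$.

Work on this event. If $T'\gamma\ge0$, then $u\ge0$ for every $\tau$, and $\gamma$ is accepted by (5.4).

Suppose instead that $\min_k(T'\gamma)_k<-\rho$. As $\tau$ runs through its grid, $\min_ku(k)$ increases by at most $2\rho$ per step. It is nonnegative at the last grid point, where $\tau\ge C_1$. So it lies in $[-3\rho,-\rho]$ for some $\tau$, and $\gamma$ is rejected by (5.4). ∎

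### 5.7. Proof of Lemma 2.6

For small $c_2$, any matrix within $\rho$ of $T$ fits, so the search succeeds.

Let $\tilde T$ fit. Suppose $\|\gamma\|\le1/2$ and $T'\gamma\ge0$. Add $2C_1\rho\,(T')^{-1}\mathbf 1$ to $\gamma$, and take a net point $\gamma_1$ within $\rho$ of the result. Then $T'\gamma_1\ge\rho\mathbf 1$, so $\gamma_1$ is accepted. Hence $\tilde T'\gamma_1\ge-2\rho\mathbf 1$, and so $\tilde T'\gamma\ge-C\rho\mathbf 1$. The same argument applies with $T$ and $\tilde T$ exchanged.

Take $\gamma$ to be a fixed small multiple of $(T')^{-1}e_k$ or of $(\tilde T')^{-1}e_k$. We find that all entries of $S=T^{-1}\tilde T$ and of $S^{-1}$ are at least $-C\rho$. Thus
$$S_1=S+C\rho\mathbf 1\mathbf 1',\qquad S_2=S^{-1}+C\rho\mathbf 1\mathbf 1'$$
are nonnegative and bounded, and $S_1S_2=I+O(\rho)$.

For each $k$, some $j=j(k)$ has $S_1(k,j)S_2(j,k)\ge1/(2K)$, so both factors are at least $c$. For $l\ne k$,
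$$S_1(l,j)S_2(j,k)\le(S_1S_2)(l,k)\le C\rho.$$
So column $j(k)$ of $S$ equals $S_1(k,j(k))e_k+O(\rho)$. For small $c_2$, the map $k\mapsto j(k)$ is therefore injective, which proves the claim. ∎

### 5.8. Proof of Lemma 2.7

On the torus $|\zeta_1|=\dots=|\zeta_K|=L/w$, we have $\sigma(\zeta'h)^2\le KL$ and $|\exp(\zeta'Tx)|\le e^{CL}$. Also $\alpha!\,(w/L)^{|\alpha|}\le w^L$ for $|\alpha|\le L$.

By Cauchy's formula and Lemma 2.1, the statistic $\partial_\zeta^\alpha\Phi_i(\zeta'h)|_{\zeta=0}$ has second moment at most $w^{2L}e^{CL}$. Its bias for $E(Tx)^\alpha$ is at most $\omega w^Le^{CL}$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all the moment estimates have error at most
$$\Delta=(2+w)^{CL}(n^{-1/3}+\omega).$$
Rounding $Tx$ to the grid changes each moment by at most $C^L/n$. So the moments of $\hat\nu$ and of $Tx$ up to order $L$ differ by at most $C\Delta$.

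By Jackson's theorem, a $1$-Lipschitz function on the cube that vanishes at $0$ is uniformly within $C/L$ of a polynomial of total degree at most $L$. This polynomial is bounded on the cube. Expanding it in products of Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C^L$. By Kantorovich duality, the $W_1$ distance is at most
$$C/L+C^L\Delta\le C/L+n^{Cc_1}(n^{-1/3}+\omega).$$
The constant in the exponent does not depend on $c_1$. For small $c_1$, the last term is $o(1/\log n)$. ∎

### 5.9. Proof of Lemma 3.1

Let $t_j=\sin^2(j\pi/(2N))$ for $0\le j\le N$. Put $\alpha_0=\alpha_N=1/2$, and $\alpha_j=1$ otherwise. The discrete orthogonality of Chebyshev polynomials gives
$$\sum_j(-1)^j\alpha_jf(t_j)=0\qquad\text{if }\deg f\le N-1. \tag{5.5}$$

For (i), put $t_*=\eta/N^2$ and $\varpi_j=\alpha_j/(t_j+t_*)$. Apply (5.5) to $(f(t)-f(-t_*))/(t+t_*)$. For $\deg f\le N$, this gives
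$$\sum_{j\text{ even}}\varpi_jf(t_j)=\varpi_*f(-t_*)+\sum_{j\text{ odd}}\varpi_jf(t_j),\qquad \varpi_*=\sum_j(-1)^j\varpi_j.$$
We have $\varpi_0=N^2/(2\eta)$. Since $t_j\ge j^2/N^2$, we also have $\sum_{j\ge1}\varpi_j\le2N^2=4\eta\varpi_0$. Thus $\varpi_*>0$. After normalization, the left side defines $\nu_1$ and the right side defines $\nu_0$. The bounds on the atoms follow.

For (ii), normalize the weights $\alpha_j$ on the even nodes and on the odd nodes. By (5.5), the resulting laws have equal moments up to order $N-1$. Let $f$ be the distance to the set of even nodes. Since
$$t_{j+1}-t_j=\sin\frac{(2j+1)\pi}{2N}\,\sin\frac{\pi}{2N},$$
the mean of $f$ is at least $c/N$ under the odd law, and it is $0$ under the even law. Mix each law, with weight $\eta$, with the point mass at $0$. ∎

### 5.10. Proof of Lemma 3.2

Change the law of the nodes from $\mu_0$ to $\mu_1$ one node at a time. At the step for node $i$, reveal all other $x_j$, and reveal the value of $x_i$ before its replacement. The two conditional laws differ only if that value is pure in community $1$, and then only in row $i$ of $A$.

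Given $t$, this row has independent Bernoulli entries with means $p_j+t\Delta_j$, where
$$p_j=\frac dn\theta_i\,e_1'P_*x_j\asymp\frac dn,\qquad \Delta_j=\frac dn\theta_i\chi\delta\,(e_2-e_1)'H_*x_j.$$
For small $\eta$,
$$\mathcal I=\sum_j\frac{\Delta_j^2}{p_j(1-p_j)}\le Cs\chi^2\le\frac{\log n}{\max\{w_n,1\}^2}.$$
Relative to $t=0$, the likelihood ratio of the row is
$$\prod_j\Big(1+t\,\frac{\Delta_j(A_{ij}-p_j)}{p_j(1-p_j)}\Big)=\sum_{k\ge0}t^kY_k.$$
Under $t=0$, the $Y_k$ are orthogonal and $EY_k^2\le\mathcal I^k/k!$. The moments of $\nu_0$ and $\nu_1$ agree below order $N$, and $|t|\le1$. So the squared $L^2$ distance between the two mixed likelihood ratios is at most
$$4\sum_{k\ge N}\frac{\mathcal I^k}{k!}\le4\sum_{k\ge N}\Big(\frac{e\mathcal I}{N}\Big)^k.$$
Since $(2+w_n)\log(2+w_n)\le9\max\{w_n,1\}^2$ and $9e<25$, the choice of $N$ gives $e\mathcal I/N\le1/(2+w_n)$. The last display is therefore at most $8(2+w_n)^{-N}\le8n^{-25}$. Summing the resulting total variation bounds over the $n$ steps proves the lemma. ∎
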